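# A Counting Proof of the High Traffic Bounds for Simplex Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system with an availability code can serve a download request from a systematic server or from one of several recovery groups. When each request is replicated to all of them, a fast recovery server may finish its part of a request that is still waiting in line. Aktaş, Najm and Soljanin bounded how often this happens, and how often the recovery group completes the download, for exponential servers and one recovery group of two equally fast servers. Their argument solves a saturated Markov process and then compares it with the actual queue. In this paper, we derive both bounds from one count, without solving any Markov process. The bounds hold for averages over any number of requests in an initially empty system, under any arrival process that is independent of the service times. Under the same assumptions, the count extends to any number of two-server recovery groups.

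## I. Introduction

Erasure codes protect stored data against failures, and they also give a user several ways to read it. Requesting the data in several ways at once can shorten the download [2]. In a simplex coded storage, a data symbol can be read from its *systematic server* or rebuilt from any of $t$ disjoint pairs of servers, called *recovery groups*. The number $t$ is the *availability*. Each pair is a fork-join queue, which is hard to analyze even in isolation [3], and the pairs interact through the cancellation of redundant copies.

Kadhe, Soljanin and Sprintson studied such systems at low traffic and through a split-merge bound [4]. Aktaş, Najm and Soljanin [1] classified requests by the number of their copies that finish early, and proposed an $M/G/1$ approximation built on the frequencies of these types. The approximation is a heuristic, and we make no claim about its accuracy. The main theorem behind it concerns $t=1$ and exponential servers. Let the systematic server have rate $\gamma$, let both recovery servers have rate $\mu$, and put $\nu=\gamma+2\mu$. Then the fraction $f_1$ of requests with an early copy is at most $2\mu^2/(\gamma\nu+2\mu^2)$ [1, Thm. 3]. A companion theorem bounds the fraction $w_r$ of requests completed by the recovery group by the same constant [1, Thm. 2].

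The proofs in [1] assume at first that the queues never empty. They solve the resulting birth-death process, pass to its embedded chain, and sum the frequencies of several kinds of transitions. They then argue informally that idle periods move each fraction in the required direction. The journal article [5] continues this line of work. We did not have access to its text, so our comparisons are with [1].

In this paper, we replace all of these steps with the inequality $f_1\le w_r$. A server that is ahead of its partner produces early copies, while the partner completes requests, and the two have the same rate. Since $w_r$ is also an explicit affine function of $f_1$, both bounds follow at once. The proof needs neither stability, nor Poisson arrivals, nor the $M/G/1$ approximation.

The model, the request types, the notion of a leading server and the constant are due to [1]. We represent the servers by Poisson clocks, which is the standard uniformization device [6]. It is also used for fork-join systems with redundancy in [7]. Our count is a finite-horizon inequality in the spirit of rate conservation [8]. No result of these papers is needed in the proofs.

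Sec. II gives the model and Sec. III the count. Sec. IV proves the main theorem. Sec. V, which the main theorem does not need, applies the same argument to any availability.

## II. System Model

There is one systematic server of rate $\gamma>0$ and there are $t\ge1$ recovery groups, each with two servers of rate $\mu>0$. Service times are independent and exponential. The system starts empty, and requests $1,2,\dots$ arrive at times $0\le a_1\le a_2\le\cdots$ that are independent of the service times.

Scheduling is *replicate-to-all*: an arriving request places one copy in the FIFO queue of every server. It departs when its systematic copy has finished or when both of its copies in some group have finished. Its remaining copies are then removed immediately.

By memorylessness, we may give each server an independent Poisson clock with its own rate. A *tick* finishes the copy in service, and does nothing if the server is idle. Equivalently, ticks form one Poisson process of rate $\nu=\gamma+2t\mu$, and each tick independently falls on a server with probability proportional to that server's rate. The clocks are independent of the arrivals.

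## III. Replicate-to-all Scheduling

### A. Leading and lagging servers

We call the oldest request in the system the *head*. The head has an unfinished copy at the systematic server and at one or both servers of every group. By FIFO, these servers have not finished a copy of any later request. Hence only the head can depart.

A group is *split* if one of its servers has finished its copy of the head. That server is *leading* and its partner is *lagging*. Every server that is not leading is working on the head, so ticks act as follows.

- A tick at the systematic server or at a lagging server makes the head depart.
- A tick in an unsplit group splits that group.
- A tick at a leading server does not affect the head. It finishes a copy of a later request, if that server has one.

**Definition 1.** Let $d_i$ be the departure time of request $i$, with $d_0=0$. The request *starts service* when it becomes the head, at time $\sigma_i=\max\{a_i,d_{i-1}\}$, and its *service period* is $(\sigma_i,d_i]$. Its *type* $J_i\in\{0,\dots,t\}$ is the number of its copies that finish before $\sigma_i$. We call these copies *early*.

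Thus $\sigma_i$ is the first time at which no copy of request $i$ is waiting, as in [1, Def. 1], and exactly $J_i$ groups are split at that time. Since $\sigma_i$ is a stopping time, the clocks after $\sigma_i$ are independent of the past.

Let $R_i$ be the event that a recovery group completes request $i$. Fix any $n\ge1$ and define
$$
f_j=\frac1n\sum_{i=1}^n \Pr\{J_i=j\},\qquad
w_r=\frac1n\sum_{i=1}^n \Pr\{R_i\},\qquad w_s=1-w_r .
$$
These are the expected fractions of the first $n$ requests that have type $j$, that are completed by a recovery group, and that are completed by the systematic server.

### B. Counting the early copies

**Lemma 1.** For every $t\ge 1$ and $n\ge1$,
$$
\sum_{j=0}^t j f_j\le w_r. \tag{1}
$$

*Proof.* Let $L_i$ and $M_i$ count the ticks at leading servers and at lagging servers, respectively, during the service period of request $i$. Condition on the time of the $m$th tick and on everything before it. The head and the split groups are then known. Each split group has one leading and one lagging server of the same rate, so the tick is as likely to count toward $L_i$ as toward $M_i$. Summing over $m$ gives $E[L_i]=E[M_i]$.

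A tick at a lagging server ends the service period, and it is the only way for a group to complete a request. So $M_i$ is the indicator of $R_i$, and $E[L_i]=\Pr\{R_i\}$.

Each early copy of a request is finished by its own tick at a leading server, during the service period of an earlier request. Therefore $J_1+\dots+J_n\le L_1+\dots+L_n$. Taking expectations and dividing by $n$ gives (1). ∎

## IV. Replicate-to-all with Availability One

In this section $t=1$, so that $\nu=\gamma+2\mu$ and $f_0+f_1=1$.

### A. Request types and completions

**Theorem 1.** In the system of Sec. II with availability one, for every $n\ge1$,
$$
f_1\le w_r\le\frac{2\mu^2}{\gamma\nu+2\mu^2},
\qquad\text{equivalently}\qquad
f_0\ge w_s\ge\frac{\gamma\nu}{\gamma\nu+2\mu^2}. \tag{2}
$$

*Proof.* A type-1 request starts service with the group already split. For a type-0 request, the group splits if and only if the first tick of its service period falls on a recovery server, which has probability $2\mu/\nu$. Once the group is split, it completes the request if and only if the lagging server ticks before the systematic server, which has probability $\mu/(\gamma+\mu)$. Hence
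$$
w_r=\frac{\mu}{\gamma+\mu}\Bigl(f_1+\frac{2\mu}{\nu}(1-f_1)\Bigr)
=\frac{2\mu^2+\gamma\mu f_1}{\nu(\gamma+\mu)}. \tag{3}
$$
Lemma 1 says that $f_1\le w_r$, so $\nu(\gamma+\mu)w_r\le 2\mu^2+\gamma\mu w_r$. Since $\nu(\gamma+\mu)-\gamma\mu=\gamma\nu+2\mu^2$, this is (2). ∎

The quantities in [1] are the steady state versions of $f_j$, $w_s$ and $w_r$ under Poisson arrivals and stability. They appear there as limiting probabilities for the $i$th request and as long-run fractions of requests. Both are limits of our averages as $n\to\infty$, the first by Cesàro convergence and the second by bounded convergence. As (2) holds for every $n$, it holds in the limit, which proves Theorems 2 and 3 of [1].

The statement of [1, Thm. 2] prints $\mu^2$ in the numerator of the bound on $w_r$, while its proof derives $2\mu^2$. The latter is correct. For $\gamma=\mu$, the printed bound would be $1/5$, whereas (3) gives $w_r\ge1/3$.

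### B. Service time moments

Let $S$ be the length of the service period of a request chosen uniformly from the first $n$. Theorem 1 gives the moment bounds that [1] substitutes in its $M/G/1$ approximation.

**Corollary 1.** Under the assumptions of Theorem 1, let $c=\gamma\nu/(\gamma\nu+2\mu^2)$. For every integer $k\ge1$,
$$
E[S^k]\ \ge\ k!\Bigl(\frac{1+c}{(\gamma+\mu)^k}-\frac{c}{\nu^k}\Bigr).
$$

*Proof.* A type-1 service period exceeds $s$ with probability $e^{-(\gamma+\mu)s}$. A type-0 service period does so with probability $e^{-\gamma s}\bigl[1-(1-e^{-\mu s})^2\bigr]$. Hence
$$
\Pr\{S>s\}=e^{-(\gamma+\mu)s}\bigl[1+f_0(1-e^{-\mu s})\bigr].
$$
Use $f_0\ge c$ and integrate against $ks^{k-1}\,ds$. ∎

## V. Extension to the General Case

### A. Request types and completions

Lemma 1 holds for any availability, so only (3) needs a replacement. A type-$j$ request waits for the first of $t+1$ independent events: a systematic tick, a lagging tick in one of $j$ split groups, or ticks at both servers in one of $t-j$ unsplit groups. Its service time $S_j$ therefore satisfies
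$$
\Pr\{S_j>s\}=e^{-(\gamma+t\mu)s}(2-e^{-\mu s})^{t-j},
$$
as in [1, Lm. 1]. Conditioning on the time of the first systematic tick, the probability that the systematic server completes this request is
$$
q_j=\gamma\int_0^\infty e^{-(\gamma+t\mu)s}(2-e^{-\mu s})^{t-j}\,ds=\gamma E[S_j]. \tag{4}
$$

**Theorem 2.** In the system of Sec. II, for every $t\ge1$ and $n\ge1$,
$$
1-f_0\ \le\ \sum_{j=0}^t jf_j\ \le\ w_r\ \le\ \frac{1-q_0}{1-q_0+q_1}\ <\ 1 .
$$

*Proof.* The first inequality is immediate and the second is Lemma 1. The integrand in (4) is decreasing and convex in $j$. So $q_j\ge q_0-j\delta$ for $j=0,\dots,t$, where $\delta=q_0-q_1\in(0,1)$. By Lemma 1 again,
$$
w_r=1-\sum_j f_jq_j\ \le\ 1-q_0+\delta\sum_j jf_j\ \le\ 1-q_0+\delta w_r .
$$
Solving for $w_r$ gives the third inequality, and the last holds because $q_1>0$. ∎

For $t=1$ this is Theorem 1. For every $t$, a request has on average fewer than one early copy. Moreover, (4) gives $E[S]=w_s/\gamma$, so
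$$
\frac{E[S_1]}{1-q_0+q_1}\le E[S]\le E[S_0].
$$
For example, the $[7,3]$ simplex code has $t=3$. With $\gamma=\mu=1$, we get $q_0=16/35$ and $q_1=11/30$, so $0.403<E[S]<0.458$. The fastest-type comparison of [1, Thm. 1] gives the lower bound $E[S_3]=0.25$.

### B. Types of consecutive requests

The symmetry between leading and lagging servers also gives a short proof of the inequality in [1, App. A], which is obtained there by a recurrence and an induction.

**Theorem 3.** In the system of Sec. II, for every $t\ge1$ and all $i,j$ with $\Pr\{J_i=j\}>0$,
$$
\Pr\{J_{i+1}>j\mid J_i=j\}<\tfrac12 .
$$

*Proof.* If $L_i=0$, then every early copy of request $i+1$ finished before $\sigma_i$. By FIFO, the same server had already finished its copy of request $i$. So $L_i=0$ implies $J_{i+1}\le J_i$.

Given $J_i=j$, consider the first tick after $\sigma_i$ that does not fall in an unsplit group. By the conditioning used in Lemma 1, it is as likely to fall on a leading server as on a lagging one. It falls on the systematic server with positive probability. Hence it falls on a leading server with probability less than $1/2$. In the other two cases, request $i$ departs with $L_i=0$. ∎

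Theorems 2 and 3 do not settle the conjecture of [1] that $f_0>f_1>\dots>f_t$ in steady state.
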